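# On Nonlinear Threshold Policies for Continuous-Time Dynamic Yield Management: An Integral Test for Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the linear threshold policies of Banerjee et al. (2024) can be bent before they lose uniformly bounded regret. For two customer classes, we allow any threshold whose time-varying slope stays between the high-price arrival rate $\lambda_1$ and the total arrival rate. Provided that the average slope does not accumulate at both rates, we determine the regret at the worst initial inventory up to constant factors. In particular, reserving $\lambda_1t+\sqrt{\lambda_1t(\log t+2\nu\log\log t)}$ units when time $t$ remains gives bounded regret if and only if $\nu>1$. At $\nu=1$, the regret over a horizon $T$ is asymptotic to an explicit multiple of $\log\log T$. Under the same conditions on each threshold, we extend the matching bounds to nested policies for any number of classes.

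## 1. Background

A retailer has $n$ units to sell over a horizon of length $T$, without replenishment or salvage value. *Offline* customers pay $p_1$ and *online* customers pay $p_2\in(0,p_1)$. The two classes arrive as independent Poisson processes with rates $\lambda_1,\lambda_2>0$. Each customer requests one unit and must be answered on arrival. We write $\Lambda_1=\lambda_1$ and $\Lambda_2=\lambda_1+\lambda_2$, and $t$ always means the time remaining. A policy's *regret* is its expected revenue shortfall relative to the best allocation in hindsight.

A threshold policy serves offline customers while stock lasts, and serves an online customer exactly when the inventory is at least $\theta(t)$. The optimal policy has threshold form (Liang 1999). Hodge (2008) proposed the linear threshold $\theta(t)=\beta t$. Banerjee et al. (2024) proved that this $\beta$-LT policy has regret bounded uniformly in $n$ and $T$ for every $\beta\in(\Lambda_1,\Lambda_2)$. They also suggested that other constant-regret policies belong to similarly wide ranges of good policies.

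In this work, we locate the end of that range for threshold policies. We let the slope of $\theta$ vary arbitrarily within $[\Lambda_1,\Lambda_2]$. Unless $\theta(t)/t$ accumulates at both endpoints, the regret at the worst initial inventory has the same order as

$$
1+\sum_{i=1}^2\int_0^T\frac1{\sqrt t}\exp\left(-\frac{(\theta(t)-\Lambda_it)^2}{2\Lambda_it}\right)dt .
$$

Convergence of these integrals is therefore necessary and sufficient for bounded regret. The main work lies in the lower bound, which needs no smoothness or concavity of $\theta$. Its proof also covers history-dependent and randomized policies that obey the threshold on only the relevant side. Section 3 treats more than two classes, where neighboring thresholds interact and one more term appears. Section 4 computes leading constants near the critical threshold.

### 1.1 Related Work

The closest work is that of Banerjee et al. (2024). Earlier, Arlotto and Gurvich (2019) obtained bounded regret in the multi-secretary problem using linear thresholds with midpoint slopes, and remarked that small perturbations of the thresholds are harmless. Vera and Banerjee (2021) obtained bounded regret in networks by charging a policy for each decision that disagrees with hindsight. Lemma 3 is a single-resource form of their *compensated coupling*.

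Sublinear safety margins have been used in upper bounds. Bumpensanti and Wang (2020) round the fluid solution within a margin of order $t^{3/4}$ at each re-solving time. They also prove an $\Omega(\sqrt T)$ lower bound for frequent re-solving without rounding. The *Conservativeness with respect to Gaps* policy of Besbes et al. (2022) uses a margin of order $\sqrt{t\log t}$, so that order is not new as a sufficient condition. Arlotto et al. (2026) study protection levels with constant optimality gaps when customer types are active on different intervals. These works analyze particular policies. We know of no earlier necessary and sufficient condition on a nonlinear threshold, nor of matching regret bounds throughout such a class.

Our test resembles Kolmogorov's test for Brownian upper functions. However, it concerns the *expected* largest excess over a curve, and its critical curve is different. Chow and Lai (1975) studied moments of the largest excess of a random walk over power boundaries. We prove the two-sided estimate that we need (Lemma 4) from classical Brownian densities, and transfer it to Poisson arrivals by the strong approximation of Komlós et al. (1975).

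### 1.2 Definitions and Notation

We set up notation for $K\ge2$ classes with rates $\lambda_j>0$ and prices $p_1>\dots>p_K>p_{K+1}=0$. Let $\Lambda_j=\lambda_1+\dots+\lambda_j$. Let $N_j(t)$ count the customers of classes $1,\dots,j$ who arrive with remaining time in $(0,t]$. As a function of increasing $t$, this is a Poisson process of rate $\Lambda_j$. Put $W_j(t)=N_j(t)-\Lambda_jt$.

Let $X(t)$ be the inventory at time $t$, before any customer arriving at that instant is served. Thus $X$ is right-continuous in $t$ and $X(T)=n$. Policies are non-anticipating, but may be randomized and may depend on $n$, $T$, and the history. We write $\rho_{\mathrm P}(n,T)$ for the regret of a policy P, and set $\hat\rho_{\mathrm P}(T)=\sup_{n\in\mathbb N}\rho_{\mathrm P}(n,T)$.

Let $\varphi_v(y)=(2\pi v)^{-1/2}e^{-y^2/(2v)}$, and define

$$
J(\lambda,g,T)=\int_0^T\varphi_{\lambda t}(g(t))\,dt .
$$

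We write $x^+=\max\{x,0\}$, and $B$ denotes a standard Brownian motion. A supremum of non-negative terms over an empty set is zero. The positive constants $c$ and $C$ may change between lines and never depend on $n$ or $T$.

## 2. Nonlinear Threshold Policies

In this section $K=2$, and every policy serves offline customers while stock lasts. We call $\theta:[0,\infty)\to[0,\infty)$ *admissible* if $\theta(0)=0$ and

$$
\Lambda_1(u-t)\le\theta(u)-\theta(t)\le\Lambda_2(u-t)\qquad\text{for all }u\ge t\ge0 .
$$

Its *margins* $g_1(t)=\theta(t)-\Lambda_1t$ and $g_2(t)=\Lambda_2t-\theta(t)$ are then continuous and non-decreasing, with sum $\lambda_2t$. Let $J_i(T)=J(\Lambda_i,g_i,T)$. We call $\theta$ *one-sided* if

$$
\liminf_{t\to\infty}\theta(t)/t>\Lambda_1\qquad\text{or}\qquad\limsup_{t\to\infty}\theta(t)/t<\Lambda_2 .
$$

This holds whenever $\theta(t)/t$ has a limit, even if the limit is $\Lambda_1$ or $\Lambda_2$.

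**Theorem 1.** *There is a constant $C$, depending only on the rates and prices, such that every admissible $\theta$ satisfies*

$$
\hat\rho_\theta(T)\le C\big(1+J_1(T)+J_2(T)\big)\qquad\text{for all }T .
$$

*If $\theta$ is also one-sided, then there is $c>0$, which may also depend on $\theta$, such that*

$$
\hat\rho_\theta(T)\ge c\big(1+J_1(T)+J_2(T)\big)\qquad\text{for all sufficiently large }T .
$$

*In that case, the regret is uniformly bounded if and only if $J_1(\infty)+J_2(\infty)<\infty$.*

The upper bound follows from Proposition 6, and the lower bound from Proposition 8 and Lemma 9. The propositions treat the two halves of the threshold rule separately:

- **(A)** Every customer arriving when $X(t)\ge\theta(t)$ is accepted.
- **(R)** Every online customer arriving when $X(t)<\theta(t)$ is rejected.

They therefore also yield a statement about general policies. For large $t$, let

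$$
\psi_\nu(t)=\sqrt{t(\log t+2\nu\log\log t)} .
$$

**Corollary 2.** *Let the following rules for online customers be imposed for all $t$ above some fixed value.*

*(a) Let $\nu>1$. Suppose that P rejects when $X(t)<\Lambda_1t+\sqrt{\Lambda_1}\,\psi_\nu(t)$ and accepts when $X(t)\ge\Lambda_2t-\sqrt{\Lambda_2}\,\psi_\nu(t)$. Then P has uniformly bounded regret, whatever it does between the two curves.*

*(b) Suppose that P accepts whenever $X(t)\ge\Lambda_1t+\sqrt{\Lambda_1}\,\psi_1(t)$, or that P rejects whenever $X(t)<\Lambda_2t-\sqrt{\Lambda_2}\,\psi_1(t)$. Then $\hat\rho_{\mathrm P}(T)=\Omega(\log\log T)$.*

### 2.1 Preliminaries

We first decompose the regret for general $K$. Let $V_j$ be the number of sales to classes $1,\dots,j$. Revenue equals $\sum_j(p_j-p_{j+1})V_j$, and the hindsight optimum attains $V_j=\min\{n,N_j(T)\}$ for all $j$ at once. Hence

$$
\rho_{\mathrm P}(n,T)=\sum_{j=1}^K(p_j-p_{j+1})\,\mathbb E S_j,\qquad S_j=\min\{n,N_j(T)\}-V_j\ge0 .\tag{1}
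$$

Let $H_j(t)=N_j(t)-X(t)$. As the horizon runs down, $H_j$ steps up by one at each sale to a class with index greater than $j$. It steps down by one at each rejection of a class in $\{1,\dots,j\}$, and is otherwise constant. A step at time $t$ starts from the value $H_j(t)$. Call a step *outward* if it increases $|H_j|$.

**Lemma 3.** *Under any policy, $S_j$ is the number of outward steps of $H_j$. In particular, for either choice of sign,*

$$
S_j\ge\sup_{t\le T}\,(\pm H_j(t))^+-(\pm H_j(T))^+ .\tag{2}
$$

*Proof.* There are $n-X(0)-V_j$ up-steps and $N_j(T)-V_j$ down-steps. The number of outward steps minus the number of other steps is

$$
|H_j(0)|-|H_j(T)|=X(0)-|N_j(T)-n| .
$$

Adding these three quantities shows that twice the number of outward steps is $n+N_j(T)-|N_j(T)-n|-2V_j=2S_j$. Only outward steps can increase $(\pm H_j)^+$, which gives (2). ∎

The next lemma is the source of the integral in Theorem 1.

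**Lemma 4.** *Let $h\ge0$ be continuous.*

*(a) If $h$ is non-decreasing, then $\mathbb E\sup_{t\le T}(B(t)-h(t))^+\le\int_0^T\varphi_t(h(t))\,dt$.*

*(b) For every compact $G\subset(0,\infty)$, we have $\mathbb E\sup_{t\in G}(B(t)-h(t))^+\ge c\int_G\varphi_t(h(t))\,dt$, where $c>0$ is an absolute constant.*

*Proof.* (a) The hitting time $\tau_y$ of a level $y>0$ has density $(y/t)\varphi_t(y)$. If $t\le T$ and $h(t)<y<B(t)$, then $\tau_y\le t$, so $h(\tau_y)<y$. The supremum is thus at most the Lebesgue measure of $\{y>0:\tau_y\le T,\ h(\tau_y)<y\}$. This measure has expectation

$$
\int_0^T\int_{h(t)}^\infty\frac yt\,\varphi_t(y)\,dy\,dt=\int_0^T\varphi_t(h(t))\,dt .
$$

(b) Let $M$ be the supremum. To test whether $M\ge x$, we inspect the path at one random time, chosen differently for each $x$.

For $\mu>0$, let $\sigma$ be the almost surely unique maximizer of $B(t)-\mu t$ on $[0,\infty)$. By the classical joint law of the maximum and its location (Shepp 1979), the pair $(\sigma,B(\sigma))$ has density

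$$
2\mu\,(y/t-\mu)^+\,\varphi_t(y)
$$

at $(t,y)$. If $\sigma\in G$ and $B(\sigma)\ge h(\sigma)+x$, then $M\ge x$. Taking $\mu=1/x$ and integrating over $x$ gives

$$
\mathbb EM\ge\int_G\int_0^\infty\int_{h(t)+x}^\infty\frac2x\Big(\frac yt-\frac1x\Big)^+\varphi_t(y)\,dy\,dx\,dt .
$$

Fix $t$ and put $v=\max\{h(t),\sqrt t\}$. Retain only $x\in[2t/v,4t/v]$ and $y\ge v+x$. There we have $y/t-1/x\ge y/(2t)$, so the integral over $y$ is at least $\varphi_t(v+x)/x$. Also,

$$
(v+x)^2\le v^2+8t+16t\le h(t)^2+25t .
$$

The integral over $x$ is therefore at least $e^{-25/2}(\log2)\,\varphi_t(h(t))$. ∎

The Gaussian integrand tolerates small changes in both arguments. Write $\bar t=t+t^{0.7}$. If $t\ge1$, $t'\in[t,\bar t\,]$, and $y,y'\ge0$ satisfy $|y-y'|\le3t^{0.4}$, then

$$
\varphi_{\lambda t'}(y')\le C\varphi_{\lambda t}(y)+Ct^{-2},\tag{3}
$$

where $C$ depends only on $\lambda$. Indeed, if $y'>t^{0.6}$, the left side is at most $Ct^{-2}$. Otherwise $y^2/t-y'^2/t'\le16$. This tolerance lets us pass to Poisson arrivals.

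**Lemma 5.** *Let $N$ be a Poisson process of rate $\lambda$, and let $W(t)$ be $N(t)-\lambda t$ or its negative. Let $g\ge0$ be continuous and non-decreasing. The following hold with constants depending only on $\lambda$.*

*(a) For $s\ge2$,*

$$
\mathbb E\sup_{s\le t\le2s}(W(t)-g(t)+1)^+\le C\int_{s/2}^{2s}\varphi_{\lambda t}(g(t))\,dt+\frac Cs .
$$

*Consequently, $\mathbb E\sup_{t\le T}(W(t)-g(t)+1)^+\le C(1+J(\lambda,g,T))$.*

*(b) For every compact $G\subset[1,\infty)$,*

$$
\mathbb E\sup_{t\in G}\,(W(t)-g(t)-2t^{0.4})^+\ge c\int_G\varphi_{\lambda t}(g(t))\,dt-C .
$$

*(c) For $T\ge1$ and $z\ge1$,*

$$
\mathbb E\big(W(T)-g(T)-z\sqrt T\big)^+\le\lambda e^{-(z-1)^2/(2\lambda)}J(\lambda,g,T)+C .
$$

*Proof.* See Appendix A.1. ∎

### 2.2 Bounding the Regret from Above

**Proposition 6.** *Let $\theta$ be admissible. For all $n$ and $T$, condition (R) implies $\mathbb ES_1\le C(1+J_1(T))$, and condition (A) implies $\mathbb ES_2\le C(1+J_2(T))$. Here $C$ depends only on the rates.*

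*Proof.* The process $H_1$ steps down only after a stockout. Those steps are not outward, and no up-step follows them. Hence the outward steps are up-steps from distinct non-negative levels. If the last one occurs at time $t$, then $S_1\le H_1(t)+1$. Under (R), we have $X(t)\ge\theta(t)$ at that time. Therefore,

$$
S_1\le\sup_{t\le T}\,(W_1(t)-g_1(t)+1)^+ .\tag{4}
$$

The process $H_2$ only steps down, and under (A) it does so only when $X(t)<\theta(t)$. The same reasoning gives $S_2\le\sup_{t\le T}(-W_2(t)-g_2(t)+1)^+$. Now apply Lemma 5(a). ∎

### 2.3 Bounding the Regret from Below

To reverse (4), we must show that the inventory comes down to the threshold at the times that matter. Let $D(t)=X(t)-\theta(t)$. For $u\ge t$, define

$$
\begin{aligned}
Z_1(t,u)&=[W_1(u)-W_1(t)]-[g_1(u)-g_1(t)],\\
Z_2(t,u)&=-[W_2(u)-W_2(t)]-[g_2(u)-g_2(t)].
\end{aligned}
$$

**Lemma 7.** *Let $\theta$ be admissible and $t\le T$. Conditions (A) and (R) imply, respectively,*

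$$
\begin{aligned}
D(t)&\le1+\max\Big\{D(T)+Z_2(t,T),\ \sup_{t\le u\le T}Z_2(t,u)\Big\},\\
-D(t)&\le1+\max\Big\{-D(T)+Z_1(t,T),\ \sup_{t\le u\le T}Z_1(t,u)\Big\}.
\end{aligned}
$$

*Proof.* Assume (A), and note that $Z_2(t,u)=\theta(u)-\theta(t)-[N_2(u)-N_2(t)]$. If $D\ge0$ throughout $(t,T]$, then every customer counted by $N_2$ in that interval is served. Thus $D(t)\le D(T)+Z_2(t,T)$.

Otherwise, let $u=\inf\{v\in(t,T]:D(v)<0\}$. Right-continuity gives $D(u)\le0$, and every customer counted by $N_2$ in $(t,u)$ is served. Allowing for one arrival at $u$, we obtain $D(t)\le1+Z_2(t,u)$.

Under (R), only customers counted by $N_1$ are served while $D<0$. The same argument applies with $u=\inf\{v\in(t,T]:D(v)\ge0\}$. ∎

**Proposition 8.** *Let $\theta$ be admissible and $T$ sufficiently large.*

*(a) If (A) holds and $\liminf_{t\to\infty}g_2(t)/t>0$, then $\sup_n\mathbb ES_1\ge cJ_1(T)-C$.*

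*(b) If (R) holds and $\liminf_{t\to\infty}g_1(t)/t>0$, then $\sup_n\mathbb ES_2\ge cJ_2(T)-C$.*

*Proof.* We begin with (a). Fix $\varepsilon>0$ such that $g_2(u)\ge\varepsilon u$ for all large $u$. Take $n=\lceil\theta(T)+z\sqrt T\rceil$, where the constant $z\ge1$ is chosen below. Let $t_1\ge1$ be large, depending on $z$ and $\theta$ but not on $T$. Define the compact set

$$
G=\{t\ge t_1:\ \bar t\le T,\ g_1(\bar t)\le t^{0.6}\}.
$$

*Step 1: On $G$, the inventory is not far above the threshold.* Let $\eta\ge0$ be the smallest number such that, for all $t\ge1$ and $u\in[t,\bar t\,]$,

$$
|W_2(u)-W_2(t)|\le\eta+t^{0.4}\qquad\text{and}\qquad|W_2(t)|\le\eta+t^{0.6}.\tag{5}
$$

Appendix A.2 shows that $\mathbb E\eta<\infty$.

Fix $t\in G$. For $u\in[t,\bar t\,]$, monotonicity of $g_2$ gives $Z_2(t,u)\le\eta+t^{0.4}$. For $u\ge\bar t$, we use $g_1(t)+g_2(t)=\lambda_2t$ to obtain

$$
g_2(u)-g_2(t)\ge\max\{\lambda_2t^{0.7}-t^{0.6},\ \varepsilon u-\lambda_2t\}\ge cu^{0.7}.
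$$

The last inequality uses the first entry when $u\le2\lambda_2t/\varepsilon$ and the second entry otherwise. Hence, for $u\ge\bar t$ and $t_1$ large enough,

$$
Z_2(t,u)+z\sqrt u+1\le2\eta+2u^{0.6}+z\sqrt u+1-cu^{0.7}\le2\eta .
$$

This applies in particular to $u=T$. Lemma 7 now gives $D(t)\le2\eta+2t^{0.4}$ for all $t\in G$. Since $H_1=W_1-g_1-D$,

$$
\sup_{t\le T}H_1(t)^+\ge\sup_{t\in G}\,(W_1(t)-g_1(t)-2t^{0.4})^+-2\eta .\tag{6}
$$

This inequality holds on every sample path, so the dependence between $W_1$ and $W_2$ plays no role.

*Step 2: The set $G$ carries enough of the integral.* The map $t\mapsto\bar t$ has derivative at most 2 on $[1,\infty)$. Writing $C_z$ for constants that may depend on $z$, we have

$$
J_1(T)\le C_z+2\int_{\{t\ge t_1:\ \bar t\le T\}}\varphi_{\Lambda_1\bar t}(g_1(\bar t))\,dt .
$$

Outside $G$, the integrand is at most $Ct^{-2}$. On $G$, it is at most $\varphi_{\Lambda_1\bar t}(g_1(t))$, to which (3) applies. Thus

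$$
J_1(T)\le C_z+C\int_G\varphi_{\Lambda_1t}(g_1(t))\,dt .
$$

Combining this with (6) and Lemma 5(b) yields

$$
\mathbb E\sup_{t\le T}H_1(t)^+\ge c_0J_1(T)-C_z,
$$

where $c_0>0$ depends only on $\Lambda_1$.

*Step 3: The hindsight term is small.* We have $H_1(T)\le W_1(T)-g_1(T)-z\sqrt T$. Choose $z$ so that $\Lambda_1e^{-(z-1)^2/(2\Lambda_1)}\le c_0/2$. Lemma 5(c) gives $\mathbb EH_1(T)^+\le c_0J_1(T)/2+C$. Now (2) proves (a).

For (b), take $n=\lfloor\theta(T)-z\sqrt T\rfloor$, which is positive for large $T$. Replace $(D,W_1,W_2,g_1,g_2,H_1)$ by $(-D,-W_2,-W_1,g_2,g_1,-H_2)$, and $\Lambda_1$ by $\Lambda_2$. This preserves the identity $H_1=W_1-g_1-D$ and exchanges the two parts of Lemma 7. The three steps then apply unchanged. ∎

The next lemma absorbs the additive constants.

**Lemma 9.** *For any $K\ge2$, there is $c>0$ such that every policy satisfies $\hat\rho_{\mathrm P}(T)\ge c$ for all large $T$.*

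*Proof.* Take $n=\lceil(\Lambda_1+\Lambda_K)T/2\rceil$. With probability tending to one,

$$
N_1(T)-N_1(1)<n\le N_K(T)-N_K(1).
$$

Condition on such a history up to $t=1$. If $X(1)\ge1$ and nobody else arrives, then $S_K\ge1$. If $X(1)=0$ and a class-1 customer arrives, then $S_1\ge1$. In either case, the conditional probability is a positive constant. ∎

*Proof of Theorem 1.* Equation (1) and Proposition 6 give the upper bound. If $\theta$ is one-sided, then one margin grows linearly, so its integral is bounded. Proposition 8 applies to the other margin, and Lemma 9 completes the lower bound. ∎

*Proof of Corollary 2.* Changing decisions in the last $t_0$ time units changes the regret by at most $p_1\Lambda_2t_0$. For large $t_0$, each curve becomes admissible when it is made linear on $[0,t_0]$. We may therefore assume that the rules hold at all times for admissible curves. The margin $\sqrt{\Lambda_i}\,\psi_\nu$ has integrand proportional to $1/(t(\log t)^\nu)$. Part (a) follows by applying Proposition 6 to each curve, and part (b) follows from Proposition 8. ∎

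### 2.4 Discussion

Since $\int_0^\infty\varphi_{\lambda t}(\mu t)\,dt=1/\mu$, Theorem 1 bounds the regret of $\beta$-LT by

$$
C\Big(\frac1{\beta-\Lambda_1}+\frac1{\Lambda_2-\beta}\Big),
$$

with $C$ independent of $\beta$. At either endpoint slope, the regret is $\Theta(\sqrt T)$.

Charging each decision its largest possible error probability does not locate the true boundary. For $g_1(t)=\sqrt{\kappa\Lambda_1t\log t}$, that probability is $\mathbb P(N_1(t)\ge\theta(t))$, which has order $t^{-\kappa/2}/\sqrt{\log t}$. It is integrable only when $\kappa>2$, whereas the regret is bounded exactly when $\kappa>1$. Informally, a policy following this threshold accepts few online customers, so it seldom incurs the charge.

Finally, the loss does not require a specially tuned initial inventory. In Proposition 8(a), take instead $n=\lfloor\alpha T\rfloor$ for any fixed $\alpha\in(\Lambda_1,\Lambda_2)$. Define $G$ with $\delta T$ in place of $T$, where $0<\delta<1-\alpha/\Lambda_2$. For large $T$ and $t\in G$, we still have

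$$
D(T)+Z_2(t,T)\le n-[N_2(T)-N_2(t)]\le2\eta .
$$

Also, $\mathbb EH_1(T)^+\to0$. Steps 1 and 2 then show that the regret is at least $cJ_1(\delta T)-C$.

## 3. Generalization to Multiple Customer Classes

Let $K>2$. For $1\le j\le K-1$, let $\theta_j$ be admissible with respect to $[\Lambda_j,\Lambda_{j+1}]$, and define one-sidedness with respect to the same interval. The *nested* policy $\boldsymbol\theta$ serves class 1 while stock lasts, and serves class $j+1$ exactly when $X(t)\ge\theta_j(t)$. As in Arlotto and Gurvich (2019), all thresholds remain in force throughout the horizon. The multi-class policy of Banerjee et al. (2024) instead commits to the first line it reaches.

The margins above and below the line $\Lambda_jt$ are

$$
a_j(t)=\theta_j(t)-\Lambda_jt\quad(j\le K-1),\qquad b_j(t)=\Lambda_jt-\theta_{j-1}(t)\quad(j\ge2).
$$

For $2\le j\le K-1$, let $w_j=a_j+b_j$ be the distance between neighboring thresholds. If this distance is small, the inventory crosses the gap repeatedly. The policy then alternates between serving class $j+1$ and refusing the more profitable class $j$. Define

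$$
\mathcal J(T)=\sum_{j=1}^{K-1}J(\Lambda_j,a_j,T)+\sum_{j=2}^{K}J(\Lambda_j,b_j,T),\qquad
Q_j(T)=\int_0^T\frac{\mathbf 1\{w_j(t)\le\sqrt t\}}{1+w_j(t)}\,dt .
$$

**Theorem 10.** *If every $\theta_j$ is admissible and one-sided, then as $T\to\infty$,*

$$
\hat\rho_{\boldsymbol\theta}(T)=\Theta\Big(1+\mathcal J(T)+\sum_{j=2}^{K-1}Q_j(T)\Big),
$$

*and the regret is uniformly bounded if and only if $\mathcal J(\infty)<\infty$. The upper bound does not require one-sidedness.*

Two further estimates are needed. Both concern $2\le j\le K-1$, and they are proved in Appendices A.3 and A.4.

**Proposition 11.** *If all thresholds are admissible, then $\mathbb ES_j\le C(1+\mathcal J(T)+Q_j(T))$ for all $n$ and $T$.*

**Proposition 12.** *If all thresholds are admissible and one-sided, and $n=\lceil\Lambda_jT\rceil$, then $Q_j(T)\le C(1+\mathcal J(T)+\mathbb ES_j)$.*

*Proof of Theorem 10.* The proof of Proposition 6 bounds $\mathbb ES_1$ and $\mathbb ES_K$. Proposition 11 bounds the remaining terms of (1).

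For the lower bound, fix $j\le K-1$. When $X\ge\theta_j$, every customer counted by $N_{j+1}$ is served. When $X<\theta_j$, only customers counted by $N_j$ are served. These are the only properties of the policy used in Lemma 7 and Proposition 8. Both results therefore apply to $\theta_j$, with $(N_j,N_{j+1},S_j,S_{j+1})$ in place of $(N_1,N_2,S_1,S_2)$. Together with Lemma 9, they give $1+\mathcal J(T)\le C\hat\rho_{\boldsymbol\theta}(T)$ for large $T$. Proposition 12 then supplies the terms $Q_j$.

Finally, if $w_j(t)\le\sqrt t$, then integrating over $[t/2,t]$ gives $J(\Lambda_j,a_j,t)\ge c\sqrt t$. When $\mathcal J(\infty)<\infty$, such times form a bounded set, so every $Q_j$ is bounded. ∎

The new term can dominate. Suppose that $1+w_j(t)=\Theta(t^\gamma)$ for some $\gamma\in[0,1/2)$, and that all margins other than $a_j$ and $b_j$ grow linearly. The regret is then $\Theta(T^{1-\gamma})$. With two classes, no admissible threshold has regret of order greater than $\sqrt T$.

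## 4. Asymptotic Results Near the Critical Margin

We return to two classes and identify the leading constant for a family of thresholds that includes the critical one.

**Theorem 13.** *Let $\kappa>0$ and $\nu\in\mathbb R$. Let $\theta$ be admissible, with*

$$
\theta(t)=\lambda_1t+\sqrt{\lambda_1t(\kappa\log t+2\nu\log\log t)}
$$

*for all large $t$. If $J_1(\infty)=\infty$, then*

$$
\hat\rho_\theta(T)\sim L\int_e^T\frac{dt}{t^{(1+\kappa)/2}(\log t)^\nu},\qquad L=(p_1-p_2)\sqrt{\frac{\lambda_1}{8\pi}} .
$$

*Proof.* See Appendix A.5. ∎

Table 1 lists the consequences of Theorems 1 and 13. In the unbounded cases, the leading term does not depend on the online arrival rate.

**Table 1:** Regret at the worst initial inventory

| Parameters | $\hat\rho_\theta(T)$ as $T\to\infty$ |
|---|---|
| $0<\kappa<1,\ \nu=0$ | $\sim\frac{2L}{1-\kappa}\,T^{(1-\kappa)/2}$ |
| $\kappa=1,\ \nu<1$ | $\sim\frac{L}{1-\nu}\,(\log T)^{1-\nu}$ |
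| $\kappa=1,\ \nu=1$ | $\sim L\log\log T$ |
| $\kappa=1,\ \nu>1$ | bounded |
| $\kappa>1$ | bounded |

Our matching bounds do not cover thresholds whose average slope accumulates at both endpoints. For these we have proved only the upper bound. Thresholds that are not admissible are covered only through comparisons such as Corollary 2.

## References

Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3), 231–260.

Arlotto, A., Liang, Y., Liu, M. and Wei, Y. (2026). Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294.

Banerjee, D., Erera, A. and Toriello, A. (2024). On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443.

Besbes, O., Kanoria, Y. and Kumar, A. (2022). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

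Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7), 2993–3009.

Chow, Y. S. and Lai, T. L. (1975). Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings. *Transactions of the AMS* 208, 51–72.

Hodge (2008). As cited in Banerjee et al. (2024).

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32, 111–131.

Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. *Stochastic Processes and their Applications* 6, 223–240.

Liang, Y. (1999). Solution to the continuous time dynamic yield management model. *Transportation Science* 33(1), 117–123.

Shepp, L. A. (1979). The joint density of the maximum and its location for a Wiener process with drift. *Journal of Applied Probability* 16, 423–427.

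Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3), 1368–1391.

## A. Omitted Proofs and Technical Details

### A.1 Proof of Lemma 5

We use the theorem of Komlós et al. (1975) in the form given by Kurtz (1978, Lemma 3.1). The processes $W$ and $B$ can be constructed on one probability space so that

$$
\Gamma=\sup_{t\ge0}\frac{|W(t)-B(\lambda t)|}{\log(2+t)}
$$

satisfies $\mathbb Ee^{\varepsilon\Gamma}<\infty$ for some $\varepsilon>0$. In particular,

$$
|W(t)-B(\lambda t)|\le t^{0.4}+\xi\qquad\text{for all }t\ge0,\tag{7}
$$

where $\xi=C(1+\Gamma^2)$ is integrable.

(a) Put $r=s^{1/4}$ and $\xi_s=(\Gamma\log(2+2s)+1-r)^+$. The inequality $(x-r)^+\le x^9/r^8$ for $x\ge0$ gives $\mathbb E\xi_s\le C/s$. Let $h(t)=(g(\max\{t,s\})-r)^+$. On $[s,2s]$,

$$
W(t)-g(t)+1\le B(\lambda t)-h(t)+r\mathbf 1\{g(s)<r\}+\xi_s .
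$$

By Lemma 4(a), the expectation in question is at most

$$
\lambda\int_0^{2s}\varphi_{\lambda t}(h(t))\,dt+r\mathbf 1\{g(s)<r\}+C/s .
$$

If $g(s)<r$, then $\int_{s/2}^s\varphi_{\lambda t}(g(t))\,dt\ge c\sqrt s$, which absorbs the middle term.

Since $\sqrt t\,\varphi_{\lambda t}(y)$ is non-decreasing in $t$, we have $\int_0^s\varphi_{\lambda t}(y)\,dt\le4\int_{s/2}^s\varphi_{\lambda t}(y)\,dt$. The first term is therefore at most

$$
4\lambda\int_{s/2}^{2s}\varphi_{\lambda t}\big((g(t)-r)^+\big)\,dt,
$$

and (3) gives the stated bound. For the bound on $[0,T]$, sum over $s=T/2,T/4,\dots$ with $s\ge2$. The remaining times lie in $[0,4]$ and contribute a constant.

(b) By (7), the left side is at least

$$
\mathbb E\sup_{t\in G}\,(B(\lambda t)-g(t)-3t^{0.4})^+-\mathbb E\xi .
$$

Apply Lemma 4(b) and then (3).

(c) For $y,u\ge0$, we have $\varphi_v(y+u)\le e^{-u^2/(2v)}\varphi_v(y)$. Together with (7), this bounds the left side by

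$$
\mathbb E\xi+e^{-(z-1)^2/(2\lambda)}\,\mathbb E(B(\lambda T)-g(T))^+ .
$$

The last expectation is at most $\lambda J(\lambda,g,T)$ by Lemma 4(a). ∎

### A.2 Integrability of $\eta$ in Equation (5)

Doob's inequality and the Poisson moments give $\mathbb E\sup_{v\le s}|W_2(v)|^{40}\le Cs^{20}$ for $s\ge1$. If $t\in[i,i+1]$ for an integer $i\ge1$, then $[t,\bar t\,]\subset[i,i+3i^{0.7}]$.

Apply $(x-r)^+\le x^{40}/r^{39}$ with $r=i^{0.4}$ and with $r=i^{0.6}$. Over $t\in[i,i+1]$, the expected largest excesses in the two parts of (5) are at most $Ci^{14-15.6}$ and $Ci^{20-23.4}$. Both bounds are summable in $i$. ∎

### A.3 Proof of Proposition 11

Drop the subscript $j$, and put $Y(t)=X(t)-\Lambda t$, so that $H=W-Y$. An up-step of $H$ requires $Y(t)\ge a(t)$, and a down-step requires $Y(t)<-b(t)$.

By Donsker's theorem, there are $s_0\ge25$ and $q<1$ such that

$$
\mathbb P\Big(\sup_{u\le s}|W(u)|\ge\sqrt s/2\Big)\le q\qquad\text{for all }s\ge s_0 .
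$$

We count outward steps in the blocks $(s,2s]$, where $s=T/2,T/4,\dots$ and $s\ge s_0$. The remaining times contain a bounded expected number of arrivals.

*Wide blocks: $w(s)>\sqrt{s/2}$.* Fix an integer $i\ge0$. A step from $i$ to $i+1$ at time $t$ requires $W(t)\ge i+a(t)\ge i+a(s)$. Between two such steps there is a step from $i+1$ to $i$, at which $W\le i+1-b(s)$.

These conditions involve only $W$, which we may read in the direction of increasing $t$. One step requires $W$ to reach $i+a(\cdot)$ within the block. Each further step requires it to fall from at least $i+a(s)$ to at most $i+1-b(s)$ and then return. The fall has size at least $w(s)-1\ge\sqrt s/2$. By the strong Markov property, each successive fall has conditional probability at most $q$.

The expected number of steps from $i$ to $i+1$ in the block is thus at most

$$
\frac1{1-q}\,\mathbb P\Big(\sup_{s\le t\le2s}(W(t)-a(t))\ge i\Big).
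$$

The sum over $i\ge0$ is at most $(1-q)^{-1}\,\mathbb E\sup_{[s,2s]}(W-a+1)^+$. Outward down-steps are handled in the same way, using $-W$ and $b$. By Lemma 5(a), the wide blocks together contribute at most $C(1+\mathcal J(T))$.

*Narrow blocks: $w(s)\le\sqrt{s/2}$.* Let $U$ be the number of steps in the block, and let $U^{\rm out}$ be the number of outward steps. Then

$$
2U^{\rm out}=U+|H(s)|-|H(2s)| .\tag{8}
$$

We claim that $\mathbb EU^{\rm out}\le Cs/(1+w(s))$. If $w(s)\le4$, this follows from $\mathbb EU\le\Lambda_Ks$. Otherwise, put $\ell=w(s)/4>1$ and $y(t)=Y(t)-(a(s)-b(s))/2$, and define

$$
F(y)=\begin{cases}y^2/(2\ell)+\ell/2,&|y|\le\ell,\\ |y|,&|y|>\ell.\end{cases}
$$

As the horizon runs down, $y$ rises at rate $\Lambda$ between arrivals. Regard each arrival of a class in $\{1,\dots,j\}$ as a jump of $-1$, followed by a correction of $+1$ if the customer is rejected. Regard each sale to another class as a correction of $-1$.

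The corrections correspond exactly to the steps of $H$. They occur only when $|y|\ge2\ell$ and point toward zero, so each lowers $F(y)$ by one. The remaining motion changes $F(y)$ at expected rate

$$
\Lambda\,[F(y-1)-F(y)+F'(y)]\le\frac{\Lambda}{2\ell},
$$

because $F'$ is $(1/\ell)$-Lipschitz. Dynkin's formula gives

$$
\mathbb EU\le\mathbb EF(y(2s))-\mathbb EF(y(s))+\frac{\Lambda s}{2\ell} .
$$

Moreover, $\big|F(y(t))-|H(t)|\big|\le|W(t)|+w(s)$. Substituting into (8) yields

$$
2\,\mathbb EU^{\rm out}\le\frac{\Lambda s}{2\ell}+\mathbb E|W(s)|+\mathbb E|W(2s)|+2w(s)\le\frac{Cs}{1+w(s)},
$$

as claimed.

On $[s/2,s]$ we have $w(t)\le w(s)\le\sqrt t$. Hence $s/(1+w(s))\le2[Q(s)-Q(s/2)]$, and the narrow blocks together contribute at most $CQ(T)$. Lemma 3 completes the proof. ∎

### A.4 Proof of Proposition 12

We keep the notation of Appendix A.3. If $Q$ is bounded, there is nothing to prove. Otherwise, $w(t)\le\sqrt t$ at arbitrarily large times. One-sidedness of $\theta_j$ and $\theta_{j-1}$ then gives $\varepsilon>0$ and $t_0\ge1$ such that $b_{j+1}(u)\ge\varepsilon u$ and $a_{j-1}(u)\ge\varepsilon u$ for all $u\ge t_0$.

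We first show that

$$
\mathbb E|Y(t)|\le C_1(1+w(2t))\qquad\text{for }t_0\le t\le T .\tag{9}
$$

Since $n\le\theta_j(T)+1$, Lemma 7 applied to $\theta_j$ gives

$$
Y(t)\le2+\sup_{u\ge t}\Big\{\lambda_{j+1}t-b_{j+1}(u)-[W_{j+1}(u)-W_{j+1}(t)]\Big\}.
$$

The deterministic part $\lambda_{j+1}t-b_{j+1}(u)$ is non-increasing in $u$. For $u\le2t$, it equals $a(u)-\lambda_{j+1}(u-t)$, which is at most $w(2t)-\lambda_{j+1}(u-t)$. For $u>2t$, it is at most both $w(2t)-\lambda_{j+1}t$ and $\lambda_{j+1}t-\varepsilon u$, and hence at most their average. Since $\varepsilon\le\lambda_{j+1}$, it is at most $w(2t)-\varepsilon(u-t)/2$ in both cases.

Lemma 5(a) with a linear margin now gives $\mathbb EY(t)^+\le w(2t)+C$. Since $n\ge\theta_{j-1}(T)$, the other half of Lemma 7 gives

$$
-Y(t)\le1+\sup_{u\ge t}\Big\{\lambda_jt-a_{j-1}(u)+[W_{j-1}(u)-W_{j-1}(t)]\Big\},
$$

which is bounded in the same way. This proves (9).

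Next, take $s\in\{T/8,T/16,\dots\}$ with $s\ge t_0$, and put $\ell=1+w(4s)$. In any subinterval of $(s,2s]$, the number of steps is at least the absolute increment of $H=W-Y$. We have $\mathbb E|W(v)|\ge c\sqrt v$ for $v\ge1$. By (9), a subinterval of length $R\ell^2$ therefore contains at least $c\sqrt R\,\ell-2C_1\ell$ steps in expectation.

Fix $R\ge1$ so large that this is at least $\ell$. Then $\mathbb EU\ge s/(R\ell)-\ell$, and (8) and (9) give

$$
2\,\mathbb EU^{\rm out}\ge\frac s{R\ell}-C(\sqrt s+\ell).
$$

Consequently, there is $\delta>0$ such that $\ell\le\delta\sqrt s$ implies $\mathbb EU^{\rm out}\ge s/(4R\ell)$. In that case,

$$
Q(8s)-Q(4s)\le4s/\ell\le16R\,\mathbb EU^{\rm out}.
$$

If instead $\ell>\delta\sqrt s$, then on $[4s,8s]$ the integrand of $Q$ is at most

$$
Ct^{-1/2}\,\mathbf 1\{a(t)\le\sqrt t\}\le C\varphi_{\Lambda t}(a(t)).
$$

Sum over $s$ and apply Lemma 3. The uncovered part of $Q$ is at most $8t_0$. ∎

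### A.5 Proof of Theorem 13

We must show that $\hat\rho_\theta(T)\sim(p_1-p_2)\Lambda_1J_1(T)/2$. Rescale time so that $\Lambda_1=1$. After rescaling, $g_1(t)\sim\sqrt{\kappa t\log t}$ and $g_1'(t)\sim g_1(t)/(2t)$. Also, $J_1$ is unbounded and regularly varying with index $(1-\kappa)/2$.

Fix $d\in\{-1,3\}$. Let $h\ge0$ be increasing and continuously differentiable on $[0,\infty)$, with $h(t)=g_1(t)+d\,t^{0.4}$ for large $t$. Then

$$
h(t)\sim g_1(t),\qquad h'(t)\sim\frac{h(t)}{2t},\qquad\varphi_t(h(t))\sim\varphi_t(g_1(t)).
$$

We claim that

$$
m(T):=\mathbb E\sup_{t\le T}\,(B(t)-h(t))^+\sim J_1(T)/2 .\tag{10}
$$

The proof uses the classical first-passage equation of Fortet and the idea of replacing a boundary locally by its tangent.

For $x>0$, let $\tau_x$ be the first time that $B-h$ equals $x$. Then $m(T)=\int_0^\infty\mathbb P(\tau_x\le T)\,dx$. For $y>h(t)+x$, the strong Markov property gives

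$$
\varphi_t(y)=\mathbb E\big[\varphi_{t-\tau_x}(y-x-h(\tau_x));\ \tau_x<t\big].
$$

Let $y\downarrow h(t)+x$, using monotone convergence, and integrate over $x>0$. This gives

$$
\mathbb P(B(t)>h(t))=\int_0^t\varphi_{t-s}(h(t)-h(s))\,dm(s).
$$

Multiplying by $h'(t)$ and integrating, we obtain

$$
I(T):=\int_0^T\mathbb P(B(t)>h(t))\,h'(t)\,dt=\int_0^Tk(s,T)\,dm(s),
$$

where

$$
k(s,T)=\int_s^T\varphi_{t-s}(h(t)-h(s))\,h'(t)\,dt .
$$

The Gaussian tail estimate $\mathbb P(B(t)>h(t))\sim t\,\varphi_t(h(t))/h(t)$ shows that $I(T)\sim J_1(T)/2$.

To estimate $k$, fix a small $\delta>0$ and let $s\to\infty$. On $[s,(1+\delta)s]$, we have $h'=\mu(1+O(\delta)+o(1))$, where $\mu=h'(s)$ and $\mu^2s\to\infty$. Since $\int_0^\infty\mu\,\varphi_u(\mu u)\,du=1$, it follows that

$$
k(s,(1+\delta)s)=1+O(\delta)+o(1).
$$

For $t\ge(1+\delta)s$, we have $t-s\ge ct$ and $h(t)-h(s)\ge ch(t)$, with $c$ depending on $\delta$. The integrand there is $O(t^{-1-c'})$ for some $c'>0$, so this range contributes $o(1)$.

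As $\delta$ is arbitrary and $k(s,\cdot)$ is non-decreasing, both $k(s,\infty)$ and $k(s,(1+\delta)s)$ tend to 1 for each fixed $\delta>0$. Also, $k(s,\infty)$ is bounded on bounded sets of $s$. Thus, for every $\varepsilon,\delta>0$, there is a constant $C$ such that

$$
I(T)\le(1+\varepsilon)\,m(T)+C,\qquad I((1+\delta)T)\ge(1-\varepsilon)\,m(T)-C .
$$

Regular variation of $J_1$ now gives (10).

It remains to transfer (10) to the policy. Since $g_2$ grows linearly, $\mathbb ES_2$ is bounded by Proposition 6. By (4), (7), and (10) with $d=-1$,

$$
\sup_n\mathbb ES_1\le\big(\tfrac12+o(1)\big)J_1(T).
$$

For the reverse inequality, fix $z\ge1$ in the proof of Proposition 8(a). When $t_1$ is large enough, $G$ contains $[t_1,T-T^{0.7}]$. Equations (6), (7), and (10) with $d=3$ give

$$
\mathbb E\sup_{t\le T}H_1(t)^+\ge\big(\tfrac12-o(1)\big)J_1(T).
$$

By (2) and Lemma 5(c),

$$
\liminf_{T\to\infty}\frac{\sup_n\mathbb ES_1}{J_1(T)}\ge\frac12-e^{-(z-1)^2/2}.
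$$

Let $z\to\infty$ and apply (1). ∎
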